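# ON THE OPTIMALITY OF LINEAR TRANSFORMATIONS IN GAUSSIAN PRINCIPAL COMPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koyak (1987) proved that transforming the coordinates of a Gaussian vector separately cannot increase the sum of the $k$ largest eigenvalues of its correlation matrix. A short, self-contained proof is given for all $k$ and all nonconstant square-integrable transformations, with singular correlation matrices allowed. It consists of differentiating one eigenvalue equation and checking one inequality for linear transformations. Hermite expansions, Schur products and the theory of majorization are not used. Koyak's existence result for non-Gaussian vectors, which assumes that the pairwise conditional expectation operators are compact, is also given a shorter proof.

*AMS subject classification.* 62H20, 62H25.

*Key words and phrases.* Maximal correlation, principal components, transformation.

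## 1. Introduction

Let $\mathbf X=(X_1,\dots,X_M)^{\mathsf T}$ be a random vector with nondegenerate coordinates. Let $\phi=(\phi_1(X_1),\dots,\phi_M(X_M))^{\mathsf T}$ be a transformation of it whose coordinates have mean zero and variance one. The sum $g_k(\phi)$ of the $k$ largest eigenvalues of the correlation matrix of $\phi$ is the variance explained by its first $k$ principal components. Koyak (1987) proposed

$$
g_k^*=\sup_\phi g_k(\phi) \tag{1.1}
$$

as a measure of the dependence within $\mathbf X$. A transformation attaining the supremum is called *optimal*.

Koyak's main theorem states that if $\mathbf X$ is Gaussian with standardized coordinates, then the identity transformation is optimal for every $k$. For $M=2$ and $k=1$, this is the result of Gebelein (1941) and Lancaster (1957) that the maximal correlation of a Gaussian pair is the absolute value of its ordinary correlation.

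The original proof has three stages:

(a) Each $\phi_j$ is expanded in Hermite polynomials, whose cross-correlations are given by Mehler's formula.

(b) The resulting sum of Schur powers is factored as the Schur product of the correlation matrix of $\mathbf X$ with a second correlation matrix.

(c) The majorization theorem of Bapat and Sunder (1985) is applied to this product.

Feizi and Tse (2017) obtained the theorem again, also from Hermite expansions, Schur powers and a theorem of Bapat and Sunder. Guo and Zhang (2022) used Hermite expansions and Schur powers to treat the extreme eigenvalues for pairwise Gaussian vectors and processes.

The proof given here never computes the correlation matrix of $\phi$. It rests on one observation: for Gaussian variables, a quadratic form in $\phi$ that is nonnegative on linear transformations is nonnegative on all centered transformations. This is seen by differentiating the eigenvalue equation of the form. With suitable weights, Koyak's theorem follows from an inequality of this kind, and the linear case takes three lines.

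Section 2 fixes notation. Section 3 shows that optimal transformations exist under Koyak's compactness assumption. Section 4, which does not depend on Section 3, proves the main theorem. The sources of the ideas are discussed in Section 5.

## 2. Notation and framework

Let $\mathbf H_j$ be the Hilbert space of real random variables $f(X_j)$ with mean zero and finite variance, with inner product $\langle u,v\rangle=E[uv]$. Let $P_j=E[\,\cdot\mid X_j]$. A transformation is an element of $\mathbf H=\mathbf H_1\times\dots\times\mathbf H_M$, a space with inner product

$$
\langle\phi,\psi\rangle_M=\sum_j\langle\phi_j,\psi_j\rangle .
$$

The supremum in (1.1) is over the set $\Phi$ of those $\phi\in\mathbf H$ with $\|\phi_j\|=1$ for all $j$. Throughout, $|\cdot|$ is the Euclidean norm and a prime denotes a derivative.

Let $U(\phi)$ be the matrix with entries $\langle\phi_i,\phi_j\rangle$, and let $\Gamma_k$ be the compact set of $M\times M$ orthogonal projection matrices of rank $k$. For $A=(a_{ij})\in\Gamma_k$,

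$$
E|A\phi|^2=\operatorname{trace}AU(\phi)=\sum_{i,j}a_{ij}\langle\phi_i,\phi_j\rangle . \tag{2.1}
$$

For $\phi\in\Phi$, this equals $g_k(\phi)$ when $A$ projects onto the span of $k$ leading eigenvectors of $U(\phi)$. By the maximum principle of Fan (1949), no other $A\in\Gamma_k$ gives a larger value. That principle is needed only in Section 3.

## 3. Attainment of the supremum

In this section $\mathbf X$ need not be Gaussian.

**PROPOSITION 3.1** [Koyak (1987)]. *Suppose that the $X_j$ are nondegenerate and that $P_j:\mathbf H_i\to\mathbf H_j$ is compact whenever $i\ne j$. Then for each $k$ there is a $\phi^*\in\Phi$ with $g_k(\phi^*)=g_k^*$.*

**PROOF.** For $A\in\Gamma_k$ and $\phi\in\mathbf H$ with all $\|\phi_j\|\le1$, put

$$
F(A,\phi)=k+\sum_{i\ne j}a_{ij}\langle P_j\phi_i,\phi_j\rangle .
$$

This agrees with (2.1) when $\phi\in\Phi$, so $\sup F\ge g_k^*$. Any maximizing sequence has a subsequence along which $A$ converges and each $\phi_j$ converges weakly in the unit ball. Along this subsequence $P_j\phi_i$ converges in norm for $i\neq j$, by compactness. Hence $F$ attains its supremum at the limit.

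Now $F$ is a continuous affine function of each $\phi_j$ separately, and such a function attains its maximum over the unit ball of $\mathbf H_j$ at a unit vector. We may therefore replace $\phi_1,\dots,\phi_M$ in turn by unit vectors without decreasing $F$. The result is a $\phi^*\in\Phi$ with $g_k(\phi^*)\ge F(A,\phi^*)=\sup F\ge g_k^*$. □

## 4. Optimal transformations: The Gaussian case

Assume from now on that each $X_j$ is $N(0,1)$ and that each pair $(X_i,X_j)$ is Gaussian, with correlation $\rho_{ij}\in[-1,1]$. This covers every standardized Gaussian vector, singular or not. Let $Z$ denote a $N(0,1)$ variable. Two elementary facts will be used.

First, polynomials are dense in $L_2$ of the standard normal law. Indeed, if $f$ is orthogonal to all of them, then $E[f(Z)e^{itZ}]=0$ for all real $t$, by expanding the exponential; the series is dominated by the integrable variable $|f(Z)|e^{|tZ|}$. Thus $f=0$ a.e. by uniqueness of Fourier transforms. On subtracting means, we see that centered polynomials are dense in each $\mathbf H_j$.

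Second, for a polynomial $f$,

$$
E[f(X_j)\mid X_i=x]=Ef\Bigl(\rho_{ij}x+\sqrt{1-\rho_{ij}^2}\,Z\Bigr).
$$

The right side is a polynomial in $x$ of degree at most that of $f$, and the chain rule gives

$$
\frac{d}{dx}E[f(X_j)\mid X_i=x]=\rho_{ij}\,E[f'(X_j)\mid X_i=x]. \tag{4.1}
$$

**LEMMA 4.1.** *Let $\mathbf X$ be as above, let $B=(b_{ij})$ be a real symmetric $M\times M$ matrix, and put $Q(\phi)=\sum_{i,j}b_{ij}\langle\phi_i,\phi_j\rangle$. Suppose that $Q$ is nonnegative on the linear transformations $\phi_j=c_jX_j$, that is,*

$$
\sum_{i,j}b_{ij}\rho_{ij}c_ic_j\ge0\qquad\text{for all }c\in\mathbf R^M. \tag{4.2}
$$

*Then $Q$ is nonnegative on $\mathbf H$.*

**PROOF.** Since $Q$ is continuous, it suffices to consider, for each $L\geq1$, the finite-dimensional space of $\phi\in\mathbf H$ whose coordinates are polynomials of degree at most $L$. The operator

$$
(T\phi)_i=\sum_jb_{ij}P_i\phi_j
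$$

maps this space into itself. Since $\langle T\phi,\psi\rangle_M=\sum_{i,j}b_{ij}\langle\psi_i,\phi_j\rangle$, it is symmetric and its quadratic form is $Q$. So we need only show that its eigenvalues are nonnegative.

Let $T\phi=\mu\phi$ with $\phi\ne0$. Each coordinate of this equation is an identity between polynomials, and differentiating it by (4.1) gives

$$
\mu\,\phi_i'(X_i)=\sum_jb_{ij}\rho_{ij}\,E[\phi_j'(X_j)\mid X_i].
$$

Multiply by $\phi_i'(X_i)$, take expectations and sum over $i$:

$$
\mu\sum_iE[\phi_i'(X_i)^2]=E\Bigl[\sum_{i,j}b_{ij}\rho_{ij}\,\phi_i'(X_i)\phi_j'(X_j)\Bigr].
$$

The right side is nonnegative, by (4.2) applied at each sample point with $c_j=\phi_j'(X_j)$. The sum on the left is positive, because a nonzero centered polynomial is not constant. Hence $\mu\ge0$. □

**THEOREM 4.1** [Koyak (1987)]. *Let $\mathbf X$ be Gaussian, or merely pairwise Gaussian, with $N(0,1)$ coordinates, and let $\gamma_1\ge\dots\ge\gamma_M$ be the eigenvalues of its correlation matrix. Then, for every $\phi\in\Phi$ and every $1\le k\le M$,*

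$$
g_k(\phi)\le\gamma_1+\dots+\gamma_k .
$$

*Thus the identity transformation is optimal for every $k$.*

**PROOF.** Let $z_1,\dots,z_M$ be corresponding orthonormal eigenvectors, and let $z_{jr}$ be the $j$th entry of $z_r$. Fix $A\in\Gamma_k$ and define the weights

$$
d_j=\gamma_ka_{jj}+\sum_{r\le k}(\gamma_r-\gamma_k)z_{jr}^2 .
$$

Since $\operatorname{trace}A=k$ and $|z_r|=1$, they add up to $\gamma_1+\dots+\gamma_k$. We claim that

$$
E|A\phi|^2\le\sum_jd_j\|\phi_j\|^2\qquad\text{for all }\phi\in\mathbf H. \tag{4.3}
$$

By (2.1) and Lemma 4.1, with $B=\operatorname{diag}(d_1,\dots,d_M)-A$, it is enough to check this for $\phi=C\mathbf X$, where $C=\operatorname{diag}(c_1,\dots,c_M)$. In that case

$$
\begin{aligned}
E|AC\mathbf X|^2=\sum_r\gamma_r|ACz_r|^2
&=\gamma_k\sum_r|ACz_r|^2+\sum_r(\gamma_r-\gamma_k)|ACz_r|^2\\
&\le\gamma_k\operatorname{trace}(CAC)+\sum_{r\le k}(\gamma_r-\gamma_k)|Cz_r|^2\\
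&=\sum_jd_jc_j^2 .
\end{aligned}
\tag{4.4}
$$

Here we used $\sum_r|ACz_r|^2=\operatorname{trace}(CAC)$, dropped the nonpositive terms with $r>k$, and used $|Av|\le|v|$ in the remaining terms. This proves (4.3).

Given $\phi\in\Phi$, let $A$ project onto the span of $k$ leading eigenvectors of $U(\phi)$. Then (4.3) reads $g_k(\phi)\le\sum_jd_j=\gamma_1+\dots+\gamma_k$. □

## 5. Discussion

The simplification in Section 4 comes from two changes.

(i) The constraints $\|\phi_j\|=1$ are absorbed into the weights $d_j$, which act as Lagrange multipliers. What remains is a single quadratic inequality, so only the sign of an eigenvalue is in question.

(ii) That sign is found by one differentiation, with no need to identify the eigenfunctions or the eigenvalues.

Lemma 4.1 replaces stages (a) and (b) of the earlier proofs, and the computation (4.4) replaces stage (c). Beyond the density of polynomials, which those proofs also require, the argument uses only the normal regression formula and the spectral theorem for symmetric matrices. The bivariate result of Gebelein and Lancaster is obtained as a special case and is not assumed.

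Several ingredients have precedents. The statement of Lemma 4.1 is not new. It is essentially the quadratic case of the Gaussian Jensen inequality of Neeman (2014, Proposition 2.1), which is proved by interpolation along the Ornstein–Uhlenbeck semigroup. For matrices $B$ with nonnegative entries, it is also contained in Corollary 1 of Guo and Zhang (2022), who point out that pairwise normality suffices in such results.

Identity (4.1) is the classical commutation rule for the Ornstein–Uhlenbeck semigroup. Differentiating an eigenvalue equation and pairing it with the derivative of the eigenfunction is the method behind Lichnerowicz's eigenvalue bound. For both, see Bakry, Gentil and Ledoux (2014). The operator $T$ is a weighted form of the one used by Donnell, Buja and Stuetzle (1994) for additive principal components. Papadatos and Xifara (2013) used the fact that conditional expectation preserves polynomials to find bivariate maximal correlations without knowing the orthogonal polynomials explicitly.

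Splitting the spectrum at $\gamma_k$, as in (4.4), is a standard way to prove Fan's principle; compare Overton and Womersley (1992). In Section 3, passing to a weak limit in the off-diagonal entries is Koyak's idea. The only change is that his recursive lemma on signs and rescalings is replaced by the remark that $F$ is affine in each coordinate.

The contribution of this note is the reduction of Koyak's theorem to (4.3), together with the proof of Lemma 4.1 by differentiation. We have not seen this argument elsewhere.
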